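# CONCORDANCE-BASED SCREENING AND SELECTION AT NEARLY LINEAR SPARSITY, WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ma, Li, Lin and Li (2017) proved the oracle property for concordance screening followed by a penalized smoothed C-statistic. They require a marginal signal in every active covariate, a twice differentiable model, and a screened model of size $o(n^{1/4})$. We remove all three requirements for covariates that contain independent components with densities of bounded variation. The link may be any nondegenerate monotone function, even a discontinuous one. A polynomial-time concordance procedure selects the true model and is asymptotically normal once the nonzero coefficients exceed $(\log n)^7\{\log(np)/n\}^{1/2}$. This threshold is optimal up to a power of $\log n$, and it permits nearly $n/\log p$ active covariates. The reason is that the signal condition itself makes the density of the index smooth at the scale that is needed. For more general designs with second order smoothness, the same procedure raises the exponent $1/4$ to $2/3$.

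*Key words and phrases:* Bias correction, C-statistic, monotone index model, oracle property, sure screening.

## 1. Introduction

Let $O_i=(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)\in\mathbb R\times\mathbb R^p$. Suppose that the law of $Y$ given $X$ depends only on $Z=X^\top\beta_0$ and is stochastically nondecreasing in $Z$. This includes the generalized regression model of Han (1987). We take $\|\beta_0\|=1$, and write $\mathcal M_0$ for the support of $\beta_0$, $s=|\mathcal M_0|\ge2$, and $\beta_{\min}=\min_{k\in\mathcal M_0}|\beta_{0k}|$.

Ma et al. (2017) screen covariates by the marginal utilities $E\{I(Y_1>Y_2)(X_{1k}-X_{2k})\}$. They then maximize a SCAD-penalized smoothed C-statistic over the $m_n$ survivors. Sure screening needs every active utility to be large. Their oracle theorem concerns some local maximizer, and needs $m_n^4=o(n)$, $\beta_{\min}\gg(m_n/n)^{1/2}$, and bounded second derivatives of the concordance probability and of the conditional moments of $X$.

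Later work keeps restrictions of this kind. Han et al. (2017) and Dai et al. (2022) obtained estimation rates for sparse monotone index models. Fan et al. (2020) proved normality of rank estimators under conditions stronger than $p^2=o(n)$. Neykov, Liu and Cai (2016) recovered the support for Gaussian designs. Eftekhari, Banerjee and Ritov (2021) gave inference for elliptical designs, with $s=o(\sqrt n/\log p)$ when the covariance is unknown. Xu et al. (2026) gave inference after screening for Gaussian designs, smooth links and fewer than $\sqrt n$ retained covariates. For smooth Z-estimators, Lin et al. (2024) showed that normality can fail beyond dimension $\sqrt n$, and reached $n^{2/3}$ by the jackknife. Higher order corrections go further, at the price of more derivatives (Koltchinskii and Li (2023); Chang and Kuchibhotla (2026)).

We show that, for a broad class of designs, no such price is needed in variable selection. A pilot estimator has error about $(s\log p/n)^{1/2}$, so a higher order correction needs smoothness at that scale. If the covariates contain independent components, the density of $Z$ is automatically smooth at the scale $\sqrt s\,\beta_{\min}$. The second scale exceeds the first exactly when $\beta_{\min}\gg(\log p/n)^{1/2}$, the order that selection requires anyway. Thus $s$ cancels. We know of no published oracle theorem at nearly linear sparsity for a nonsmooth link and an unknown non-elliptical design.

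Several of our tools are borrowed. Taylor terms are estimated on independent subsamples as in Koltchinskii and Li (2023), to logarithmic order as in Chang and Kuchibhotla (2026). Our recursion is a tree expansion like that of Bonhomme et al. (2026). The planar argument for the pilot adapts Diakonikolas et al. (2020). Conditional screening goes back to Fan, Samworth and Wu (2009), and our analysis of it resembles that of greedy pursuit (Needell and Tropp (2009)). We also use flat-top kernels (Politis and Romano (1999)), medians of independent copies (Nemirovsky and Yudin (1983)), and characteristic function bounds familiar from local limit theorems (Petrov (1975)).

The remaining sections give: (i) the algorithm; (ii) the conditions and theorems; (iii) technical lemmas; (iv) the proof of sure screening; (v) the proof of the oracle property.

## 2. Iterative algorithm

### 2.1 The smoothed concordance score

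Let $w(y_1,y_2)$ be antisymmetric and nondecreasing in $y_1$, with $|w|\le1$. Let $K$ have an even $C^\infty$ Fourier transform that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Then $K$ is even, entire and rapidly decreasing, with $\int K=1$ and $\int t^2K(t)dt=0$. Four integrations by parts give
$$|K^{(j)}(t)|\le C^{j+1}(1+|t|)^{-4},\qquad j\ge0.\tag{2.1}$$
Put $K_h(t)=K(t/h)/h$. On a block of $N$ observations, define
$$\hat g(b)=\binom N2^{-1}\sum_{i<j}w(Y_i,Y_j)K_h\{(X_i-X_j)^\top b\}(X_i-X_j),\qquad \hat\Psi(b)=\hat g(b)+\tfrac12(1-\|b\|^2)b .$$
The last term fixes the scale of $b$.

For the *sign weight* $w=\frac12\operatorname{sign}(y_1-y_2)$, $\hat g$ is the gradient of the smoothed C-statistic. An *additive weight* $w=M(y_1)-M(y_2)$, with $M$ nondecreasing and valued in $[0,1]$, gives the concordance measure of Cavanagh and Sherman (1998). For a binary response, the sign weight is additive.

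Let $\hat g^0(b)$ and $\hat g^{\rm mar}$ be $\hat g$ with $K_h(t)$ replaced by $I(|t|\le\lambda)/(2\lambda)$ and by $1$, respectively. For the sign weight, $\hat g^{\rm mar}$ is the screening statistic of Ma et al. (2017). The expectations of $\hat g,\hat g^0,\hat\Psi$ are written $g,g^0,\Psi$.

### 2.2 A bias-corrected conditional utility

Fix a small step size $\eta>0$ and let $L=\lceil\eta^{-2}\log n\rceil$. Write $u_{\mathcal A}$ for $u$ with its coordinates outside $\mathcal A$ set to zero. Take a set $\mathcal A$, a vector $b$ supported in $\mathcal A$, and $L$ disjoint blocks of observations. With $\hat\Psi^{(i)}$ computed on block $i$, let
$$\hat F^{(i)}(u)=u_{\mathcal A}+\eta\hat\Psi^{(i)}(b+u_{\mathcal A}),\qquad \hat F^{(i)}_j=\nabla^j\hat F^{(i)}(0)/j! .$$
Set $\hat\theta(\{i\})=\hat F_0^{(i)}$ and, for $i<k\le L$,
$$\hat\theta(\{i,\dots,k\})=\sum_{j\ge1}\ \sum_{I_1,\dots,I_j}\hat F_j^{(i)}[\hat\theta(I_1),\dots,\hat\theta(I_j)].\tag{2.2}$$
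The inner sum runs over the ways of cutting $\{i+1,\dots,k\}$ into $j$ consecutive nonempty intervals. Finally, let
$$\hat v(\mathcal A,b)=b+\sum_{i=1}^L\hat\theta(\{i,\dots,L\}).$$
On $\mathcal A$ this estimates the coefficients of the working model. Off $\mathcal A$ it estimates the utilities conditional on that model.

### 2.3 The procedure

Let $\mathcal S$ soft-threshold a vector at $\lambda$ and then rescale it to unit length, where
$$Q=\lceil16\log(np)\rceil,\qquad m=\Big\lfloor\frac{n}{8(L+1)^2Q}\Big\rfloor,\qquad \lambda=\Big(\frac{\log n}{m}\Big)^{1/2}.$$
Take $n$ even. Below, "med" is the coordinatewise median of $Q$ independent copies, always computed on fresh blocks of size $m$ from the first half of the sample. If any step is undefined, return zero.

0. *Marginal screening.* Set $b^0=\mathcal S(\operatorname{med}\hat g^{\rm mar})$.

1. *Pilot.* For $t=0,\dots,L-1$, set $b^{t+1}=\mathcal S\{b^t+\eta\operatorname{med}\hat g^0(b^t)\}$. Let $\mathcal A^0=\{k:|b^L_k|>\lambda\}$, $\tilde b=b^L_{\mathcal A^0}$ and $h=|\mathcal A^0|^{1/2}\lambda\log n$.

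2. *Conditional screening and selection.* For $t=0,\dots,L$, set $\hat v^t=\operatorname{med}\hat v(\mathcal A^t,\tilde b)$ and $\mathcal A^{t+1}=\mathcal A^t\cup\{k:|\hat v^t_k|>2\lambda\}$. Select $\widehat{\mathcal M}=\{k:|\hat v^L_k|>2\lambda\}$.

3. *Estimation.* Repeat steps 0 and 1 with the covariates in $\widehat{\mathcal M}$ only, and with $p$ replaced by $n$ in $Q$. This gives $\lambda'$, $\tilde b'$ and $h'$. Compute $\hat v(\widehat{\mathcal M},\tilde b')$ with bandwidth $h'$. For this, use $L-1$ fresh blocks of size $\lfloor n/(5L)\rfloor$ from the first half, and the whole second half as block $L$.

4. *Averaging.* Exchange the halves and repeat. Let $\hat\beta$ be the average of the two outputs.

The procedure does not use $s$. For one pair of observations, the sum over cuts in (2.2) is an entry of the $j$th power of an $(L+1)\times(L+1)$ triangular matrix. Hence $O(n^2p\log^4n)$ arithmetic operations and evaluations of derivatives of $K$ suffice.

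## 3. Conditions and main results

### 3.1 Regularity conditions

Let $\bar w(y,z)=E\{w(y,Y)\mid Z=z\}$ and $\Delta(z_1,z_2)=E\{w(Y_1,Y_2)\mid Z_1=z_1,Z_2=z_2\}$. Stochastic monotonicity makes $\bar w$ nonincreasing in $z$. Also, $\Delta$ is antisymmetric and nondecreasing in $z_1$. Let $f$ be the density of $Z$. For a unit vector $u$, put
$$f_l(z)=f(z)E\{(X^\top u)^l\mid Z=z\},\qquad l=0,1,2 .$$
The model may change with $n$, but the positive constants $a_0,c_0,C_0$ may not. We assume one of two settings.

**(A)** *No smoothness.* The weight is additive, and $X=U+V$ with $U,V_1,\dots,V_p$ independent. For all unit $u$, $E\exp(c_0|U^\top u|)\le C_0$. Each $V_k$ has mean zero and a density $\rho_k$ of bounded variation, with $\int e^{c_0|x|}|d\rho_k(x)|\le C_0$. Put $\Gamma(z)=E\{M(Y)\mid Z=z\}$.

**(B)** *Second order smoothness.* The weight is arbitrary. For all unit $b,u$ and all Borel sets $B$, with Lebesgue measure $|B|$,
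$$E\{e^{c_0|X^\top u|}I(X^\top b\in B)\}\le C_0\min(1,|B|).\tag{3.1}$$
The first and second derivatives of $\Delta,f_0,f_1,f_2$ are bounded by $C_0$, and $s^{3/2}\log(np)\log^8n=o(n)$. Put $\Gamma(z)=\int_0^z\partial_1\Delta(x,x)dx$.

In either setting we impose two conditions.

(C.1) For some $z_0$, $\Gamma(z_0+a_0)-\Gamma(z_0-a_0)\ge c_0$. For each unit $v\perp\beta_0$, $(Z,X^\top v)$ has a density that is at least $c_0$ on some square $[z_0\pm2a_0]\times[y_v\pm2a_0]$.

(C.2) $\beta_{\min}\ge(\log n)^7\{\log(np)/n\}^{1/2}$.

Setting (A) is our main concern. The vector $U$ may have any dependence and may be discrete. The $V_k$ may be uniform or exponential, and $\Gamma$ may jump. Gaussian designs with eigenvalues bounded away from zero and infinity are included. The only restriction on $s$ is the one implied by (C.2) and $\|\beta_0\|=1$, namely $s\log(np)\le n/\log^{14}n$. Setting (B) parallels the smoothness conditions of Ma et al. (2017) and covers their C-statistic for every type of response.

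Condition (C.1) takes the place of their positive definite information matrix. In (A) it holds if $V$ is Gaussian and $\Gamma$ is fixed and nonconstant. It also holds if the $V_k$ are log-concave and $\Gamma$ is fixed and strictly increasing, because planar marginals of $V$ then have densities bounded below near the origin (Lovász and Vempala (2007)). No marginal utility is assumed to be large.

### 3.2 Sure screening and the oracle property

**Theorem 1.** *Assume (C.1), (C.2), and either (A) or (B). There is $\eta_0>0$, depending only on $a_0,c_0,C_0$ and $K$, such that for each fixed $\eta\le\eta_0$ and all large $n$, with probability at least $1-1/n$,*

*(1) $\mathcal M_0\subset\mathcal A^L$ and $|\mathcal A^L|\le Cs$;*

*(2) $\widehat{\mathcal M}=\mathcal M_0$.*

Define
$$H=2\int f(z)^2\operatorname{Cov}(X\mid Z=z)\,d\Gamma(z),\qquad \psi(O)=2f(Z)\bar w(Y,Z)\{X-E(X\mid Z)\}.$$
The integrand of $H$ is taken in its continuous version, which exists by Lemma 2. A superscript $(1)$ denotes restriction to $\mathcal M_0$, and $+$ denotes the Moore–Penrose inverse. Let $\Sigma=H^{(1)+}\operatorname{Cov}(\psi^{(1)})H^{(1)+}$.

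**Theorem 2.** *Under the conditions of Theorem 1,*

*(i) with probability tending to one, $\hat\beta_k=0$ for all $k\notin\mathcal M_0$;*

*(ii) $\|\hat\beta-\beta_0\|=O_p(\sqrt{s/n})$;*

*(iii) for every sequence of unit vectors $a\in\mathbb R^s$,*
$$\sqrt n\,a^\top(\hat\beta^{(1)}-\beta_0^{(1)})=n^{-1/2}\sum_{i=1}^na^\top H^{(1)+}\psi^{(1)}(O_i)+o_p(1).$$
*If $\liminf a^\top\Sigma a>0$, the left side divided by $(a^\top\Sigma a)^{1/2}$ converges in law to $N(0,1)$.*

The expansion in (iii) is the one that the rank estimator has in fixed dimension with known support (Sherman (1993); Cavanagh and Sherman (1998)).

Condition (C.2) is nearly necessary, by a standard argument (see Wainwright (2009)). Let $X\sim N(0,I_p)$ and $Y=Z+e$, with $e$ independent standard normal. This model satisfies (A) and (C.1) with $M=\Phi$. Fix $s-1$ coefficients and put the last one, of size $\beta_{\min}$, in any of $p-s+1$ positions. The pairwise Kullback–Leibler divergences are $n\beta_{\min}^2$. By Fano's inequality, every selector errs on one of these models with probability at least
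$$1-(n\beta_{\min}^2+\log2)/\log(p-s+1).$$
So for $p\ge2s$ and $p\to\infty$, (C.2) can be weakened by at most a power of $\log n$.

The theorems have limits. They concern the procedure of Section 2, not the SCAD maximizer. Both settings need densities and uniform tail bounds for all projections of $X$, which Ma et al. (2017) do not assume. We claim optimality neither for the powers of $\log n$ nor for the exponent $2/3$ in (B).

## 4. Some technical lemmas

Lemmas 1 and 2 turn the signal condition into a bound on the smoothing bias. Lemmas 3 and 4 control the derivatives of the score. Lemma 5 analyzes the recursion (2.2).

Constants $c,C$ do not depend on $n,p,s$. They may depend on $\eta$, except when they appear as coefficients of $\eta$. We take $n$ large, and write $D=X_1-X_2$, $T=Z_1-Z_2$ and $\sigma=\sqrt s\,\beta_{\min}\le1$.

**Lemma 1.** *In setting (A), (3.1) holds with other constants. Moreover, for unit $u$ and $l\le2$,*
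$$|E\{e^{i\xi Z}(X^\top u)^l\}|\le C\,\Pi(\xi),\qquad \Pi(\xi)=\prod_k(1+c\xi^2\beta_{0k}^2)^{-1/2}.$$

*Proof.* The assumption gives $\rho_k(x)\le C_0e^{-c_0|x|}$. For $|a|\le c_0/2$ we thus have $1\le Ee^{aV_k}\le e^{Ca^2}$. The tilted density, proportional to $e^{ax}\rho_k(x)$, has total variation at most $C$.

Let $\tilde V$ have this density and characteristic function $\chi$. Integration by parts gives $|\chi(t)|\le C/|t|$. Comparing a Riemann sum with its integral shows that $t\tilde V$ modulo $2\pi$ has density at most $1/(2\pi)+C/|t|$. So with probability at least $1/2$, it is at distance at least $c\min(|t|,1)$ from $\arg\chi(t)$. Hence $|\chi(t)|=E\cos\{t\tilde V-\arg\chi(t)\}\le1-c\min(t^2,1)$. The two bounds together give
$$|\chi(t)|\le(1+ct^2)^{-1/2}.\tag{4.1}$$
For complex $\zeta=a+ia'$ with $|\zeta|\le c_0/2$, independence yields
$$|Ee^{i\xi Z+\zeta X^\top u}|\le C_0\prod_ke^{Ca^2u_k^2}\{1+c(\xi\beta_{0k}+a'u_k)^2\}^{-1/2}\le C\,\Pi(\xi).$$
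The last step uses $1+cx^2/2\le\{1+c(x+y)^2\}(1+cy^2)$. Cauchy's estimates at $\zeta=0$ give the second claim.

For (3.1), tilt each $V_k$ by $au_k$, with $a=\pm c_0/2$. Under the tilted law, $V^\top b$ has a bounded density. This is immediate if some $|b_k|\ge1/2$. Otherwise, (4.1) and concavity of the logarithm bound its characteristic function by $(1+c\xi^2/4)^{-2}$, which is integrable. Now condition on $U$ and use $e^{|x|}\le e^x+e^{-x}$. ∎

From now on (3.1) holds in both settings, after adjusting its constants. In particular $\bar f=f_0+|f_1|+f_2$ has bounded supremum and bounded integral.

Call $(\lambda,h)$ *admissible* if
$$c\,n^{-1/2}\log^2n\le\lambda\le C(\log n)^{3/2}\{\log(np)/n\}^{1/2},\qquad h\asymp\sqrt s\,\lambda\log n .$$
Both thresholds of Section 2.3 satisfy the first requirement, and $\lambda'\asymp n^{-1/2}\log^2n$. By (C.2), an admissible pair satisfies
$$\sqrt s\lambda\le\lambda/\beta_{\min}\to0,\qquad h\le h/\sigma\le C(\log n)^{-9/2}.\tag{4.2}$$

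**Lemma 2.** *For unit $u$ and $l\le2$,*
$$|f_l(z+t)-f_l(z)|\le C(|t|/\sigma)^{4/5}.\tag{4.3}$$
*For admissible $(\lambda,h)$, the bias $\tau_h=\|g(\beta_0)\|$ is $o(\lambda/\log^2n)$.*

*Proof.* In (B), (4.3) holds because $f_l$ is bounded and Lipschitz. In (A), note that
$$\sum_{j<k}\beta_{0j}^2\beta_{0k}^2=\tfrac12\sum_k\beta_{0k}^2(1-\beta_{0k}^2)\ge\tfrac12(s-1)\beta_{\min}^2\ge\sigma^2/4 .$$
Expanding the product in $\Pi$ then gives $\Pi(\xi)\le C\min(1,|\xi|^{-1},\sigma^{-1}\xi^{-2})$. By Fourier inversion, the left side of (4.3) is at most $C\int|t\xi|^{4/5}\Pi(\xi)d\xi\le C(|t|/\sigma)^{4/5}$.

Let $q_1(x,y)=f_1(x)f_0(y)-f_0(x)f_1(y)$, which vanishes for $x=y$. Then
$$u^\top g(\beta_0)=\iint K_h(t)\Delta(z+t,z)q_1(z+t,z)\,dz\,dt .$$
In (B), Taylor expansion of both factors gives $\Delta q_1=\alpha(z)t^2+O\{|t|^3\bar f(z)\}$ for some function $\alpha$. Since $\int t^2K=0$, we get $\tau_h\le Ch^3$. Therefore $\tau_h/\lambda\le Cs^{3/2}\log(np)\log^6n/n=o(\log^{-2}n)$.

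In (A), $\Delta(x,y)=\Gamma(x)-\Gamma(y)$, so $\int|\Delta(z+t,z)|dz\le|t|$. With (4.3) this gives
$$\tau_h\le Ch(h/\sigma)^{4/5}.\tag{4.4}$$
Additivity also gives
$$u^\top g(\beta_0)=2\int\Gamma\{f_1(K_h*f_0-f_0)-f_0(K_h*f_1-f_1)\}.$$
The kernel is flat-top, so $\|K_h*f_l-f_l\|_\infty\le C\int_{|\xi|>1/h}\Pi$. For $s\ge4$ and $|\xi|>1/h$,
$$\Pi(\xi)\le(1+c\xi^2\beta_{\min}^2)^{-1}(1+c\beta_{\min}^2/h^2)^{-s/4}.$$
Since $\beta_{\min}^{-1}\le\sqrt n$, it follows that
$$\tau_h\le C\sqrt n\exp\{-c\min(s,\sigma^2/h^2)\}.\tag{4.5}$$
If $s\ge C'\log n$ with $C'$ large, (4.2) and (4.5) give $\tau_h\le1/n$. Otherwise (4.2) and (4.4) give $\tau_h\le C\lambda(\log n)^{3/2-18/5}$. Both bounds are $o(\lambda/\log^2n)$. ∎

**Lemma 3.** *Let $1/2\le\|b\|\le2$, $0<h\le1$ and $q\ge0$, and let $u_1,\dots,u_q$ be unit vectors. Put*
$$R=\frac1{q!\,h}\Big(1+\frac{|D^\top b|}h\Big)^{-4}\prod_{i=1}^q|D^\top u_i| .$$
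*Then*
$$E\{E(R\mid X_1)^2\}\le C^{q+1},\qquad ER^2\le C^{q+1}/h,\qquad E\{|\Delta(Z_1,Z_2)|R\}\le C^{q+1}(h+\|b-\beta_0\|).$$

*Proof.* Let $G_i(x)=e^{c_0|x^\top u_i|/2}$. By the arithmetic–geometric mean inequality,
$$\frac1{q!}\prod_i|D^\top u_i|\le\frac{C^q}q\sum_iG_i(X_1)G_i(X_2).$$
For $q=0$ use the single function $G\equiv1$. The first two bounds follow by integrating over $X_2$ and then over $X_1$, using (3.1).

For the third bound, write $b-\beta_0=rv$ with $\|v\|=1$ and $r\geq0$, and put
$$P=(1+|D^\top b|/h)(1+|X_1^\top v|)(1+|X_2^\top v|).$$
In (B), $|\Delta|\le C|T|\le C(h+r)P^2$. In (A), any $z$ between $Z_1$ and $Z_2$ satisfies $|X_1^\top b-z|\le|D^\top b|+r|X_1^\top v|+r|X_2^\top v|$. Hence
$$|\Delta|\le P^2\int\Big(1+\frac{|X_1^\top b-z|}{h+r}\Big)^{-2}d\Gamma(z).$$
Now $G_i(x)(1+|x^\top v|)^2\le C(e^{c_0|x^\top u_i|}+e^{c_0|x^\top v|})$, so (3.1) applies again. Integration over $X_2$ contributes $Ch^{-1}\int(1+|t|/h)^{-2}dt\le C$. Integration over $X_1$ then gives $C(h+r)$ in both settings, since $d\Gamma$ has mass at most one in (A). ∎

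A U-statistic on $N$ observations with symmetric kernel $k(O_1,O_2)$ has variance at most
$$4N^{-1}E\{E(k\mid O_1)^2\}+2\{N(N-1)\}^{-1}Ek^2.\tag{4.6}$$
The second term bounds the variance of its degenerate part (Hoeffding (1948)). Write $\hat\Psi_j=\nabla^j\hat\Psi/j!$ and $\Psi_j=E\hat\Psi_j$. Apply (2.1), (4.6) and Lemma 3 with $q=j+1$. For $\|b-\beta_0\|\le h\le1/2$, $Nh\ge1$, and unit vectors $a,u_1,\dots,u_j$, we obtain
$$\|\Psi_j(b)[u_1,\dots,u_j]\|\le C^{j+1}h^{1-j},\qquad \operatorname{sd}\{a^\top\hat\Psi_j(b)[u_1,\dots,u_j]\}\le C^{j+1}h^{-j}N^{-1/2}.\tag{4.7}$$
Since $K$ is entire and $ER\le C^{q+1}$, Fubini's theorem shows that $\Psi(b+u)$ equals its Taylor series for $\|u\|\le ch$.

**Lemma 4.** *We have $H\beta_0=0$, and $J=H+\beta_0\beta_0^\top$ has eigenvalues in $[c,C]$, with constants free of $\eta$. For admissible $(\lambda,h)$ and $\|b-\beta_0\|=o(h)$, we have $\|\nabla\Psi(b)+J\|=o(1)$.*

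*Proof.* Let $q_2(x,y)=f_2(x)f_0(y)-2f_1(x)f_1(y)+f_0(x)f_2(y)$, so that $u^\top Hu=\int q_2(z,z)d\Gamma(z)$. In both settings $\sup_y\int\bar f(x-y)d\Gamma(x)\le C$. Thus $\|H\|\le C$.

The continuous function $q_2(z,z)=2f(z)^2\operatorname{Var}(X^\top u\mid Z=z)$ is nonnegative and vanishes for $u=\beta_0$. So $H\beta_0=0$. For $u\perp\beta_0$, it equals $\iint(y-y')^2f(z,y)f(z,y')\,dy\,dy'$ almost everywhere, where $f(\cdot,\cdot)$ is the density of $(Z,X^\top u)$. By (C.1) and continuity it is at least $c$ on $[z_0\pm a_0]$. Hence $u^\top Hu\ge c$.

Next, $u^\top\nabla g(\beta_0)u=\int K_h'(t)\Lambda(t)dt$, where $\Lambda(t)=\int\Delta(z+t,z)q_2(z+t,z)dz$. In both settings $\Delta(z+t,z)=\Gamma(z+t)-\Gamma(z)+O(t^2)$. Fubini's theorem and (4.3) give
$$\Lambda(t)=\int_0^t\!\!\int q_2(x+t-y,x-y)\,d\Gamma(x)\,dy+O(t^2)=t\,u^\top Hu+O\{t^2+|t|(|t|/\sigma)^{4/5}\}.$$
Since $\int tK_h'(t)dt=-1$ and the matrices are symmetric, $\|\nabla\Psi(\beta_0)+J\|\le C(h/\sigma)^{4/5}\to0$. Finally, (4.7) gives $\|\nabla\Psi(b)-\nabla\Psi(\beta_0)\|\le C\|b-\beta_0\|/h$. ∎

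**Lemma 5.** *Let $(\lambda,h)$ be admissible and $|\mathcal A|=O(s)$. Let $b$ be nonrandom and supported in $\mathcal A$, with $\|b-\beta_0\|=O(\sqrt s\lambda)$. Let all blocks have size at least $N\ge\lambda^{-2}$. Then there is $\beta^{\mathcal A}$ supported in $\mathcal A$, with $\|\beta^{\mathcal A}-\beta_0\|=o(h)$ and $\Psi(\beta^{\mathcal A})_{\mathcal A}=0$, such that $\hat v=\hat v(\mathcal A,b)$ has the following properties.*

*(1) With $v=\beta^{\mathcal A}+\eta\Psi(\beta^{\mathcal A})$, we have $\|E\hat v-v\|\le Cn^{-2}$. Also $\operatorname{sd}(a^\top\hat v)\le CN^{-1/2}$ for all unit $a$.*

*(2) There is a nonrandom matrix $B$ on $\mathbb R^{\mathcal A}$ with $\|B-(J_{\mathcal A\mathcal A})^{-1}\|=o(1)$ such that, for unit $a$ supported in $\mathcal A$,*
$$\operatorname{sd}\big[a^\top\{\hat v-B\hat\Psi^{(L)}(b)_{\mathcal A}\}\big]\le C/(\sqrt N\log n).$$

*Proof.* For a suitable $\epsilon=C/\log n$ we have $\|b-\beta_0\|+\tau_h+(|\mathcal A|/N)^{1/2}\le\epsilon h$. Let $F=E\hat F^{(i)}$ and $F_j=E\hat F_j^{(i)}$. Choose $C_1\ge1$ so that $\|F_0\|\le C_1\epsilon h$ and (4.7) holds for $F_j$ and $\hat F_j^{(i)}$ with constant $C_1$. By Lemma 4, for small $\eta$ the matrix $G=I+\eta\nabla\Psi(b)_{\mathcal A\mathcal A}$ has norm at most $1-4c_1\eta$, with $c_1$ free of $\eta$. Put $\gamma=1-2c_1\eta$ and $x=1+c_1\eta$. Then $\gamma x<1$, and $x^{-L}\le n^{-2}$ for small $\eta$.

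*A majorant.* Define $\omega_1=C_1\epsilon$ and
$$\omega_k=\gamma\omega_{k-1}+\omega_k',\qquad \omega_k'=\sum_{j\ge2}(4C_1)^{j+1}\sum_{k_1+\dots+k_j=k-1}\ \prod_{l=1}^j\omega_{k_l}.$$
The sums $S_k=\sum_{i\le k}x^i\omega_i$ satisfy
$$S_k\le xC_1\epsilon+\gamma xS_{k-1}+x\sum_{j\ge2}(4C_1)^{j+1}S_{k-1}^j .$$
As $\epsilon\to0$, induction gives $S_k\le2xC_1\epsilon/(1-\gamma x)$. Hence
$$\sum_kx^k\omega_k\le C\epsilon,\qquad \sum_k\omega'_k\le C\epsilon^2.\tag{4.8}$$

*Means and variances.* In each term of (2.2), the operator and its arguments use disjoint blocks. So $\theta_k=E\hat\theta(I)$ depends only on $k=|I|$, and
$$\theta_1=F_0,\qquad \theta_k=\sum_{j\ge1}\sum_{k_1+\dots+k_j=k-1}F_j[\theta_{k_1},\dots,\theta_{k_j}].\tag{4.9}$$
We show by induction that, for unit $a$ supported in $\mathcal A$,
$$\|(\theta_k)_{\mathcal A}\|\le h\omega_k,\qquad \operatorname{sd}\{a^\top\hat\theta(I)\}\le\omega_k/(\epsilon\sqrt N).\tag{4.10}$$
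These bounds imply $E\|\hat\theta(I)_{\mathcal A}\|^2\le(2h\omega_k)^2$. The first follows directly from (4.9), and the second is clear for $k=1$.

For $k>1$, split the operator in a term of (2.2) as $(\hat F_j-F_j)+F_j$. Given the arguments, the first part has mean zero. In direction $a$ its $L^2$ norm is at most
$$C_1^{j+1}2^jN^{-1/2}\prod_l\omega_{k_l}.\tag{4.11}$$
In the second part, replace the arguments by their means one at a time. Each of the $j$ differences is a linear form in one centered argument, with coefficients independent of that argument. So this part has standard deviation at most
$$jC_1^{j+1}2^{j-1}(\epsilon\sqrt N)^{-1}\prod_l\omega_{k_l}.$$
The terms with $j\ge2$ therefore contribute at most $\omega'_k/(\epsilon\sqrt N)$. For $j=1$ we bound the second part through $\|G\|$ instead. That term contributes at most $(2C_1^2\epsilon+\|G\|)\omega_{k-1}/(\epsilon\sqrt N)$, and $2C_1^2\epsilon+\|G\|\le\gamma$. This proves (4.10).

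For an arbitrary unit $a\in\mathbb R^p$, only the factor $\|G\|$ changes, to $C_1^2$. Thus $\|\theta_k\|\le Ch\omega_k$ and $\operatorname{sd}\{a^\top\hat\theta(I)\}\le C\omega_k/(\epsilon\sqrt N)$.

*Proof of (1).* By (4.8), $\theta=\sum_k\theta_k$ converges and has norm at most $C\epsilon h$. Its tail beyond $L$ is at most $Cn^{-2}$. The series in (4.9) are absolutely summable over $k$, and summing them gives $\theta=\sum_jF_j[\theta,\dots,\theta]=F(\theta)$. With $\beta^{\mathcal A}=b+\theta_{\mathcal A}$, this says that $\Psi(\beta^{\mathcal A})_{\mathcal A}=0$ and $b+\theta=v$. Adding the standard deviations completes (1).

*Proof of (2).* Let $\nu_k$ be the largest standard deviation, over unit directions, of
$$\hat\theta(\{L-k+1,\dots,L\})_{\mathcal A}-G^{k-1}(\hat F_0^{(L)})_{\mathcal A}.$$
Then $\nu_1=0$. By (2.2), (4.11) with $j=1$, and the bound for the terms with $j\ge2$,
$$\nu_k\le\gamma\nu_{k-1}+2C_1^2\omega_{k-1}/\sqrt N+\omega_k'/(\epsilon\sqrt N).$$
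So (4.8) gives $\sum_{k\le L}\nu_k\le C\epsilon/\sqrt N$. Take $B=\eta\sum_{k=0}^{L-1}G^k=(I-G^L)\{-\nabla\Psi(b)_{\mathcal A\mathcal A}\}^{-1}$ and apply Lemma 4. ∎

## 5. Proof of sure screening properties

**Proof of Theorem 1.** We first control the medians, and then follow steps 0–2 deterministically.

*The medians.* Given the past, each coordinate of each copy has standard deviation at most $C/\sqrt m=o(\lambda)$. In steps 0 and 1 this follows from (3.1), (4.6), and Lemma 3 with $h=\lambda$. In step 2 it follows from Lemma 5, whose hypotheses are verified inductively below.

By the inequalities of Chebyshev and Hoeffding, a median misses the mean of one copy by more than $\lambda/2$ with probability at most $e^{-Q/8}\le(np)^{-2}$. There are $(2L+2)p$ medians. We work on the event, of probability at least $1-1/n$, that none misses.

*A lower bound on the score.* There is a measure $\mu$ on $[z_0\pm a_0]$, of mass at least $c$, such that
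$$\Delta(z_1,z_2)\ge\mu\{(z_2,z_1)\}\qquad(z_1>z_2).\tag{5.1}$$
In (A), take the restriction of $d\Gamma$. In (B), (C.1) and the derivative bounds give an interval $I_*\subset[z_0\pm a_0]$ of length $c$ with $\partial_1\Delta\ge c$ on $I_*^2$. By the monotonicity of $\Delta$, a multiple of Lebesgue measure on $I_*$ will do.

Let $b=\beta_0\cos\vartheta+v\sin\vartheta$, where $v\perp\beta_0$ is a unit vector and $0\le\vartheta\le\pi/2$. Put $r=\|b-\beta_0\|$, so that $\sin^2\vartheta\ge r^2/2$. Since $T\Delta(Z_1,Z_2)\ge0$, (5.1) gives
$$\beta_0^\top g^0(b)\ge\frac1{2\lambda}\int E\{T\,I(Z_2<z<Z_1,\ |D^\top b|\le\lambda)\}\,\mu(dz)\ge0 .$$
Fix $z$. Rotate $(Z_i-z,X_i^\top v-y_v)$ into coordinates $(x_i,y_i)$ with $D^\top b=x_1-x_2$ and $Z_i-z=x_i\cos\vartheta+y_i\sin\vartheta$. Their density is at least $c_0$ on the disc of radius $a_0$. If $\lambda\le a_0\sin\vartheta/16$, consider the event
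$$|x_1|\le a_0\sin\vartheta/16,\qquad |x_1-x_2|\le\lambda,\qquad y_1,-y_2\in[a_0/4,a_0/2].$$
It has probability at least $c\lambda\sin\vartheta$. On it, both $Z_1-z$ and $z-Z_2$ are at least $a_0\sin\vartheta/8$. If instead $\lambda>a_0\sin\vartheta/16$, then $r\le C\lambda$. This proves the first inequality below, and Lemma 3 with $q=1$ and $q=0$ gives the other two:
$$\beta_0^\top g^0(b)\ge cr^2-C\lambda^2,\qquad \|g^0(b)\|\le C(r+\lambda),\qquad |b^\top g^0(b)|\le C\lambda(r+\lambda).\tag{5.2}$$
These constants are free of $\eta$.

*Steps 0 and 1.* If $\|y-y^\circ\|_\infty\le\lambda$ and $\beta_0^\top y^\circ\ge c$, then
$$\|\mathcal S(y)-\beta_0\|\le\big\|y^\circ/\|y^\circ\|-\beta_0\big\|+C\sqrt s\lambda.\tag{5.3}$$
To see this, let $y'$ equal $y^\circ$ on $\mathcal M_0$ and the soft-thresholded $y$ elsewhere. Then $\beta_0^\top y'=\beta_0^\top y^\circ$ and $c\le\|y'\|\le\|y^\circ\|$. So $y'$ makes no larger an angle with $\beta_0$ than $y^\circ$ does. It also lies within $2\sqrt s\lambda$ of the soft-thresholded $y$, which gives (5.3).

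In step 0, $y^\circ=E\hat g^{\rm mar}$ has norm at most $C$. By (5.1) and (C.1), $\beta_0^\top y^\circ=E(T\Delta)\ge c$. Hence $r_t=\|b^t-\beta_0\|$ starts from $r_0\le\sqrt2-c_2$ for some $c_2>0$.

Suppose $r_t\le\sqrt2-c_2$, and let $y^\circ=b^t+\eta g^0(b^t)$. For small $\eta$, (5.2) gives
$$\|y^\circ-\beta_0\|^2\le(1-c\eta)r_t^2+C\lambda^2,\qquad \|y^\circ\|\ge1-C\lambda .$$
Also $\beta_0^\top y^\circ\ge\beta_0^\top b^t\ge c$. Rescaling $y^\circ$ either projects it onto the unit ball, which cannot increase its distance to $\beta_0$, or moves it by at most $C\lambda$. By (5.3),
$$r_{t+1}\le(1-c\eta)r_t+C\sqrt s\lambda .$$
The bound $r_t\le\sqrt2-c_2$ therefore persists, and $r_L\le C\sqrt s\lambda$. It follows that
$$\|\tilde b-\beta_0\|\le C\sqrt s\lambda,\qquad |\mathcal A^0\setminus\mathcal M_0|\le\frac{r_L^2}{\lambda^2}\le Cs,\qquad |\mathcal M_0\setminus\mathcal A^0|\le\frac{r_L^2}{(\beta_{\min}-\lambda)^2}\le\frac s2 .\tag{5.4}$$
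In particular $|\mathcal A^0|\asymp s$, and $(\lambda,h)$ is admissible.

*Step 2.* Suppose that $\mathcal A=\mathcal A^t$ has size at most $C_*s$. Take $\beta^{\mathcal A}$ and $v$ from Lemma 5, so that $\|\hat v^t-v\|_\infty\le\lambda$. Put $\delta=\beta^{\mathcal A}-\beta_0$ and $e_t=\|(\beta_0)_{\mathcal A^c}\|\le\|\delta\|$. By Lemma 4, $\Psi(\beta^{\mathcal A})=g(\beta_0)-\bar J\delta$, where $\bar J$ is symmetric with eigenvalues in $[c,C]$. Since $\Psi(\beta^{\mathcal A})$ vanishes on $\mathcal A$,
$$c\|\delta\|^2-\tau_h\|\delta\|\le-\delta^\top\Psi(\beta^{\mathcal A})=\beta_0^\top\Psi(\beta^{\mathcal A})\le e_t(\tau_h+C\|\delta\|).\tag{5.5}$$
Hence $\|\delta\|\le C(e_t+\tau_h)$.

If $e_t=0$, then $\|v-\beta_0\|\le C\tau_h=o(\lambda)$. In that case $\{k:|\hat v_k^t|>2\lambda\}=\mathcal M_0$ and $\mathcal A^{t+1}=\mathcal A^t$.

If $e_t>0$, then $e_t\ge\beta_{\min}\gg\tau_h$, and (5.5) gives
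$$\|v_{\mathcal A^c}\|\le C\eta e_t,\qquad \sum_{k\notin\mathcal A}\beta_{0k}v_k\ge c\eta e_t^2 .$$
Each added index has $|v_k|>\lambda$, so at most $Ce_t^2/\lambda^2$ indices are added. Each index outside $\mathcal A^{t+1}$ has $|v_k|\le3\lambda$. These indices contribute at most $3\lambda e_t^2/\beta_{\min}=o(e_t^2)$ to the last sum. The Cauchy–Schwarz inequality on the added indices now yields
$$c\eta e_t^2/2\le C\eta e_t(e_t^2-e_{t+1}^2)^{1/2}.$$
Thus $e_{t+1}^2\le(1-c_3)e_t^2$, with $c_3$ free of $\eta$.

By (5.4), the total number of added indices is at most $Ce_0^2/\lambda^2\le Cs$. This constant does not depend on $C_*$, so the induction closes when $C_*$ is large. Finally, for small $\eta$, $e_L^2\le(1-c_3)^L\le1/n<\beta_{\min}^2$. Hence $e_L=0$, and both assertions follow. ∎

## 6. Proof of the oracle property

**Proof of Theorem 2.** Part (i) follows from Theorem 1, applied to each half.

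The covariates in $\mathcal M_0$ satisfy the same conditions as $X$, and $s\le n$. By Theorem 1 and the proof of (5.4), with probability tending to one, $\widehat{\mathcal M}=\mathcal M_0$, $(\lambda',h')$ is admissible, and $\|\tilde b'-\beta_0\|\le C\sqrt s\lambda'$. Condition on the observations that determine these quantities, within this event.

We work in $\mathbb R^{\mathcal M_0}$ and drop the primes and the superscript $(1)$. Let $\hat g$ be computed on the second half. Write $\approx$ when the difference of two vectors has conditional $L^2$ norm $o(n^{-1/2})$, uniformly over unit directions.

By (5.5) and Lemma 2, $\|\beta^{\mathcal M_0}-\beta_0\|\le C\tau_h=o(n^{-1/2})$. Apply Lemma 5 with $N\asymp n/\log n$, for which $1/(\sqrt N\log n)=o(n^{-1/2})$. This gives
$$\hat v-\beta_0\approx B(\hat g-g)(\tilde b)\approx J^{-1}(\hat g-g)(\beta_0).\tag{6.1}$$
For the second relation, integrate (4.7) with $j=1$ along the segment from $\beta_0$ to $\tilde b$. The resulting error is at most $C\|\tilde b-\beta_0\|/(h\sqrt n)=o(n^{-1/2})$. Then use $\|B-J^{-1}\|=o(1)$ and (4.7) with $j=0$.

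By (4.6) and Lemma 3, the degenerate part of $\hat g(\beta_0)$ has $L^2$ norm at most $C/(n\sqrt h)=o(n^{-1/2})$ in each direction. Its linear part is the centered average of $\psi_h(O_i)$, where
$$u^\top\psi_h(O)=2\int K_h(t)\phi(Z-t)dt,\qquad \phi(z)=\bar w(Y,z)\{X^\top u\,f_0(z)-f_1(z)\}.$$
Note that $u^\top\psi(O)=2\phi(Z)$. Also $E\psi=0$, because $E(X\mid Y,Z)=E(X\mid Z)$. By (4.3),
$$|\phi(Z-t)-\phi(Z)|\le C(1+|X^\top u|)\big\{(|t|/\sigma)^{4/5}+|\bar w(Y,Z-t)-\bar w(Y,Z)|\big\}.$$
The last difference has constant sign and is bounded by $2$. Its mean is $E\Delta(Z,Z-t)$, which is $O(|t|)$ in both settings. So its $L^4$ norm is at most $C|t|^{1/4}$. The inequalities of Cauchy–Schwarz and Minkowski give
$$\|u^\top(\psi_h-\psi)\|_{L^2}\le C\{(h/\sigma)^{4/5}+h^{1/4}\}\to0 .$$
Since $J^{-1}=H^++\beta_0\beta_0^\top$ and $\beta_0^\top\psi=0$, (6.1) becomes
$$\hat v-\beta_0\approx\frac2n\sum_{i>n/2}H^+\psi(O_i).$$
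Each coordinate of $\hat v-\beta_0$ thus has conditional second moment at most $C/n$. The same argument applies with the halves exchanged, and (ii) follows from Markov's inequality. Averaging the two expansions gives the expansion in (iii). Finally, $a^\top H^+\psi$ has a bounded fourth moment by (3.1) and Lemma 4, so Lyapunov's theorem gives the normal limit. ∎
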